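# The Price of Sketching in Muon: A Sharp Trade-off Between Samples and Rank under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized low-rank polar decompositions make Muon cheaper, and they are known to preserve its dependence on the target accuracy. What they cost in data has remained unknown, because that cost lies in the dependence on the dimension. We determine it for non-convex, spectrally smooth objectives on $d\times n$ matrices under heavy-tailed noise. We allow an optimizer to combine stochastic gradients linearly for free and to add a total of $R$ rank-one matrices, chosen adaptively with unlimited computation. Large-batch Muon finds a nuclear-norm stationary point with $O(K_\star)$ samples and total rank $O(R_\star)$. We prove that, for sufficiently wide matrices, the optimal sample complexity with rank budget $R$ is

$$\kappa^{1-o(1)}K_\star,\qquad \kappa=\min\Big\{\sqrt d,\ \max\Big\{1,\frac{R_\star}{R}\Big\}\Big\}.$$

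Thus the factor saved in rank is paid in samples, until sketching stops helping altogether. The lower bound holds for every randomized method, so no sketch distribution or adaptive rank schedule avoids it. The upper bound is attained by a momentum method that discards the sketched component and keeps the residual.

## 1 Introduction

Muon [Jordan et al., 2024] minimizes a function of a matrix $X\in\mathbb R^{d\times n}$, $d\le n$, through the update

$$X_{k+1}=X_k-\eta\,\mathrm{polar}(M_k),$$

where the momentum $M_k$ is a linear combination of stochastic gradients. The polar factor is the expensive part. Choudhury et al. [2026] replace it by the polar factor of a rank-$\ell$ sketch of $M_k$, and prove that the optimal exponent of the accuracy survives under heavy-tailed noise.

That exponent cannot say how large the sketch should be. Their uniform alignment guarantee is $d^{-3/2}$ for every $\ell$, and their rate suppresses powers of $d$. Their experiments suggest a real cost: on nanoGPT, sketching reduces optimizer FLOPs by a factor of $8.5$ and raises perplexity from $27.2$ to $29.5$. They leave open the analysis of Kaczmarz sketches and the adaptive choice of the sketch parameters. Behind these problems is a basic question: *can any sketching scheme keep the sample efficiency of Muon while orthogonalizing much less, and if not, what is the best exchange rate?*

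We answer this question in the worst case. Table 1 places the answer among earlier results.

**Table 1.** Theory of Muon with limited rank. The smoothness and noise assumptions differ across rows.

| Paper | Rank used | Heavy tails | Lower bound covers | Effect of limited rank |
|---|---|---|---|---|
| He et al. [2025] | set by a residual test | ✓ | – | not quantified |
| Choudhury et al. [2026] | $\ell$ per step | ✓ | – | alignment at least $d^{-3/2}$ |
| Hübler et al. [2026] | unlimited | ✓ | zero-respecting methods | – |
| Zhang and Lin [2026] | unlimited | ✓ | randomized methods | – |
| Tao et al. [2026] | zero or unlimited | ✗ | SGD, SGDM, Muon | SGD loses a factor at least $d$ |
| **This paper** | **any total $R$** | ✓ | **randomized methods** | **factor $\kappa^{1-o(1)}$ in samples** |

**Main Contributions.**

- *A lower bound for every rank budget.* Any method with total rank $R$ needs $\kappa^{1-o(1)}K_\star$ samples (Theorem 3.5). The constants do not depend on $d$. In particular, staying within a constant factor of the optimal sample complexity requires total rank $\Omega(R_\star)$.
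- *A matching algorithm.* Momentum with occasional rank-one deflation uses $O(\kappa K_\star)$ samples for every $R$ (Theorem 3.3 and Corollary 3.4). It needs no spectral decay and computes no polar factor.
- *A constraint on the sketch size.* A sample-optimal method must increase its sketch size in proportion to its batch size (Corollary 3.6). This applies to Gaussian and Kaczmarz sketches alike.

**Related Works.** The closest lower bounds are those in Table 1. Hübler et al. [2026] and Zhang and Lin [2026] treat nuclear-norm noise and do not charge for orthogonalization. Tao et al. [2026] separate Muon from SGD with fixed step size and momentum. Yang et al. [2026] analyze a projected Muon with residual correction under a mixed stationarity measure. Magakyan et al. [2026] find empirically that orthogonalizing half of the directions nearly recovers Muon, whereas a tenth does not.

Our algorithm combines known ingredients. Clipped momentum is analyzed as projected online gradient descent by Cutkosky et al. [2023], and Liu [2025] shows that this online method tolerates heavy tails. Dion [Ahn et al., 2025] subtracts a low-rank part from its momentum. Removing leading singular directions also appears in Shumaylov et al. [2026] and Sun et al. [2026]. Charging deflations to the Frobenius norm is the accounting of Liberty [2013].

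Our lower bound uses the zero-chains and random rotations of Carmon et al. [2020]. It also uses the Bernoulli masking of Arjevani et al. [2023], with the heavy-tailed scaling of Zhang et al. [2020]. The new ingredient is a nested chain that resists low-rank corrections at every scale.

## 2 (Randomized) Sketches and the Rank Budget

Low-rank versions of Muon differ in how they find a subspace and in what they do inside it. We cover them together by counting only the rank that they add.

> **Definition 2.1.** A *method with budget $(K,R)$* makes at most $K$ stochastic gradient queries and creates at most $R$ matrices of rank one, in any order. It then outputs $\widehat X$. Each query point, and $\widehat X$, must be a linear combination of the stochastic gradients received and the matrices created so far. All choices may be arbitrary measurable functions of the history and a random seed.

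Momentum of either kind, normalization, norm clipping and weight decay cost no rank. A step of the randomized Muon of Choudhury et al. [2026] costs at most $\ell$, whatever the sketch, the number of power iterations and the polynomial. An exact polar step costs at most $d$. Every matrix has rank at most $d$, so every algorithm with $K$ queries has budget $(K,d(K+1))$.

The following algorithm uses its budget optimally.

**Algorithm 1: Deflated Momentum**

**Require:** $\eta,\rho>0$, $p\in[0,1]$ and a horizon $K$. Set $X_0=C_{-1}=0$ and $h_0=\lceil\frac12\log_2(20d)\rceil$.

For $k=0,\dots,K-1$:

1. Query a stochastic gradient $G_k$ at $X_k$.
2. Let $M_k$ be the projection of $C_{k-1}+\eta G_k$ onto the ball $\{\|M\|_F\le\rho\}$.
3. Set $X_{k+1}=X_k-M_k$.
4. With probability $1-p$, set $C_k=M_k$. Otherwise draw $\omega\sim\mathcal N(0,I_n)$, let $q$ be the unit vector along $(M_kM_k^\top)^{h_0}M_k\omega$, and set $C_k=M_k-qq^\top M_k$. (Take $q=0$ if $M_k=0$.)

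**Return** $\widehat X$, chosen uniformly from $X_0,\dots,X_{K-1}$.

Step 4 uses the Gaussian sketch of Halko et al. [2011] with one column. Each sketch costs one unit of rank and $O(dn\log(2d))$ operations. Randomized Muon keeps the sketched component, whereas Algorithm 1 removes it. The next proposition shows that this damps the operator norm of the momentum while barely affecting its distance to a matrix of small operator norm.

> **Proposition 2.2.** Fix $M,U\in\mathbb R^{d\times n}$, and draw $q$ from $M$ as in Step 4. Then
> $$\mathbb E\|M-qq^\top M-U\|_F^2\le\|M-U\|_F^2-\tfrac18\|M\|_{\rm op}^2+2\|U\|_{\rm op}^2 .$$

## 3 Main Theoretical Results

When smoothness and stationarity are both measured in the Frobenius norm, normalized momentum is already optimal with $R=0$ [Liu and Zhou, 2025]. We therefore use the spectral geometry for which Muon is designed [Pethick et al., 2025].

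> **Assumption 3.1.** For all $X,Y$ we have $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. Moreover, $f(0)-\inf f\le\Delta$.

> **Assumption 3.2 (Heavy-Tailed Noise).** A query at $X$ returns $G(X,\xi)$ for a fresh independent seed $\xi$. We have $\mathbb E\,G(X,\xi)=\nabla f(X)$ and $\mathbb E\|G(X,\xi)-\nabla f(X)\|_F^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$.

Assumption 3.2 is the noise model of Choudhury et al. [2026] with $\sigma_1=0$. The goal is $\mathbb E\|\nabla f(\widehat X)\|_*\le\varepsilon$. Define

$$\alpha'=\frac{\alpha}{\alpha-1},\qquad \Lambda=\frac{L\Delta}{\varepsilon^2},\qquad \tau=\Big(\frac{\sqrt d\,\sigma}{\varepsilon}\Big)^{\alpha'},\qquad K_\star=\tau\Lambda,\qquad R_\star=d\Lambda .$$

Throughout, we assume $\varepsilon\le\sigma$ and $\Lambda\ge1$. In particular, $\tau\ge d$. The benchmark $(K_\star,R_\star)$ is the cost of $\Lambda$ exact polar steps with batch size $\tau$. We write

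$$\kappa(R)=\min\{\sqrt d,\max\{1,R_\star/R\}\},\qquad\kappa(0)=\sqrt d .$$

### 3.1 Warm-up: Analysis for Deflated Momentum

> **Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold, and let $1\le\kappa\le\sqrt d$. Put $J=\lceil16\tau\rceil$ and $\lambda=\varepsilon/(L\kappa J)$. Then Algorithm 1 with
> $$K=J\lceil\kappa\Lambda\rceil,\qquad\rho=\lambda\sqrt d,\qquad\eta=\frac{\lambda d}{\varepsilon J},\qquad p=\frac{d}{\kappa^2J}$$
> satisfies $\mathbb E\|\nabla f(\widehat X)\|_*\le38\varepsilon$. Its expected number of sketches is at most $2R_\star/\kappa$. When $\kappa=\sqrt d$, the same accuracy holds with $p=0$.

> **Corollary 3.4.** For every $R\ge0$, there is a method with budget $(C_\alpha\,\kappa(R)K_\star,\,R)$ that achieves $\mathbb E\|\nabla f(\widehat X)\|_*\le\varepsilon$ under Assumptions 3.1 and 3.2. The constant $C_\alpha$ depends only on $\alpha$.

### 3.2 Analysis for Arbitrary Methods

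Our main result is that this exchange rate is optimal.

> **Theorem 3.5.** For every $\alpha\in(1,2]$ and $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $R\ge0$ and $\kappa=\kappa(R)$. Suppose $\Lambda\ge C\kappa^\delta$, and suppose $n$ exceeds a suitable polynomial in $d$, $\Lambda$ and $\sigma/\varepsilon$. Then for every method with budget $(K,R)$ and
> $$K\le c\,\kappa^{1-\delta}K_\star,$$
> there is an instance satisfying Assumptions 3.1 and 3.2 on which $\mathbb E\|\nabla f(\widehat X)\|_*>\varepsilon$.
>
> If the method only creates matrices whose rows lie in the row span of earlier stochastic gradients, as randomized Muon does, then $n\ge Cd\kappa\Lambda$ suffices.

Together with Corollary 3.4, this gives three regimes, up to the factor $\kappa^\delta$.

| Rank budget | Optimal number of samples |
|---|---|
| $R\ge R_\star$ | $K_\star$ |
| $R_\star/\sqrt d\le R\le R_\star$ | $K_\star R_\star/R$ |
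| $R\le R_\star/\sqrt d$ | $\sqrt d\,K_\star$ |

The hard instance is a chain of roughly $\kappa\Lambda$ links, each of which noise hides for roughly $\tau$ queries. The gradient of a link consists of scaled identity blocks of sizes $k_0<\dots<k_m\approx d$, all with the same Frobenius norm. The largest block carries the nuclear norm, while the smallest limits the step length. Moving along this gradient therefore gains only a fraction $\sqrt{k_0/d}\approx1/\kappa$ of a Muon step.

A method can try to separate the blocks in three ways.

1. It can subtract gradients taken at different points. We make all reachable gradients keep the blocks in nearly the same proportions (Lemma C.3).
2. It can probe the function with large low-rank perturbations. We let the function read each block through a trimmed mean of its eigenvalues (Lemma A.1), and noise hides the remaining effect.
3. It can spend rank to cancel the small blocks. We nest the links into units, so that cancelling blocks up to a given size skips only one unit of the corresponding length (Lemma C.6).

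**Consequences for the Sketch Size.** Consider a method that uses $B$ samples and adds rank at most $\ell$ in each step.

> **Corollary 3.6.** For every $A\ge1$ there is $c_A>0$, depending only on $A$ and $\alpha$, with the following property. Let $d,\Lambda\ge1/c_A$, and let $n$ be as in Theorem 3.5. If the method reaches accuracy $\varepsilon$ on every instance with at most $AK_\star$ samples, then $\ell\ge c_A\,dB/\tau$.

At batch size $B=\tau$, where exact Muon is still sample-optimal, the sketch must therefore have size $\Omega(d)$.

## 4 Conclusion

We determined the trade-off between samples and rank in spectrally smooth non-convex optimization under heavy-tailed noise, up to a subpolynomial factor in the slowdown. Optimal sample efficiency requires, on average, a constant fraction of one full orthogonalization per $\tau$ samples, and one full orthogonalization's worth of rank suffices. Below that level, rank and samples are inversely proportional until the slowdown reaches $\sqrt d$. Deflating the momentum attains the whole curve.

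# Appendix

## A Preparation Lemmas

> **Lemma A.1 (Smooth trimmed mean).** For every $k\ge1$ there is a differentiable $\mu:\mathbb R^{k\times k}\to\mathbb R$ with $\mu(0)=0$ and the following properties.
>
> (i) $\nabla\mu$ is symmetric, $0\preceq\nabla\mu\preceq\frac2kI$ and $\operatorname{tr}\nabla\mu=1$. Hence $\frac1k\le\|\nabla\mu\|_F^2\le\frac2k$.
>
> (ii) $\nabla\mu$ is $\frac4k$-Lipschitz in the Frobenius norm, and $|\mu(Y)-\langle\nabla\mu(Y),Y\rangle|\le\frac12$.
>
> (iii) If $\operatorname{rank}(Y-yI)\le r\le k/16$, then $|\mu(Y)-y|\le4r/k$ and $\|\nabla\mu(Y)-I/k\|_F\le\sqrt{6r}/k$.

*Proof.* Let $Z=(Y+Y^\top)/2$. For $\theta\in\{\frac14,\frac34\}$, define

$$\phi_\theta(Y)=\max\big\{\langle P,Z\rangle-\tfrac12\|P\|_F^2:\ 0\preceq P\preceq I,\ \operatorname{tr}P=\theta k\big\},$$

and set $\mu=\frac2k(\phi_{3/4}-\phi_{1/4})+\frac12$.

The maximizer $P_\theta=\nabla\phi_\theta$ is the Euclidean projection of $Z$ onto the feasible set, so it is $1$-Lipschitz. It is obtained by replacing each eigenvalue $z$ of $Z$ with $\min\{1,\max\{0,z+t_\theta\}\}$, where $t_\theta$ makes the trace equal to $\theta k$ [Vu et al., 2013]. Necessarily $t_{3/4}>t_{1/4}$. This gives (i) and the Lipschitz bound. Also

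$$\mu(Y)-\langle\nabla\mu(Y),Y\rangle=\tfrac12-\tfrac1k\big(\|P_{3/4}\|_F^2-\|P_{1/4}\|_F^2\big)\in[-\tfrac12,\tfrac12].$$

Since $\phi_\theta(0)=-\theta^2k/2$, we have $\mu(0)=0$.

Because $\mu(Y+yI)=\mu(Y)+y$, it suffices to prove (iii) for $y=0$. Then $Z$ has at most $2r$ nonzero eigenvalues. By the trace constraint, the eigenvalue of $P_\theta$ on $\ker Z$ is within $2r/k\le\frac18$ of $\theta$. It follows that

$$\|k\nabla\mu-I\|_F^2\le2r+k(8r/k)^2\le6r .$$

It also follows that $0<t_\theta<1$, so $\nabla\mu$ vanishes on the eigenvectors with $|z|\ge1$. Applying this to $uY$ for $u\in[0,1]$ gives

$$|\mu(Y)|\le\sum_{z\ne0}\frac2k\int_0^1|z|\,\mathbf 1\{u|z|<1\}\,du\le\frac{4r}k.\qquad∎$$

> **Lemma A.2 (Random transmission).** For a matrix $E$ and $\sigma'>0$, let $p(E)=\min\{1,(\|E\|_F/\sigma')^{\alpha'}\}$. Draw $u$ uniformly from $(0,1)$. Set $\widehat E=E/p(E)$ if $u\le p(E)$, and $\widehat E=0$ otherwise. Then $\mathbb E\widehat E=E$ and $\mathbb E\|\widehat E-E\|_F^\alpha\le2\sigma'^\alpha$.

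*Proof.* The error is zero if $p=p(E)\in\{0,1\}$. Otherwise the moment equals $\|E\|_F^\alpha\big(1-p+p^{1-\alpha}(1-p)^\alpha\big)$, which is at most $2\|E\|_F^\alpha p^{1-\alpha}=2\sigma'^\alpha$. ∎

We say that $E$ is *sent* when $u\le p(E)$.

## B Missing Proofs of Section 2

**Proof of Proposition 2.2.** Expanding the square gives

$$\|M-qq^\top M-U\|_F^2=\|M-U\|_F^2-\|q^\top M\|^2+2\langle q^\top M,q^\top U\rangle .$$

The last term is at most $\frac12\|q^\top M\|^2+2\|U\|_{\rm op}^2$. It remains to show that $\mathbb E\|q^\top M\|^2\ge\frac14\|M\|_{\rm op}^2$.

We may assume $\|M\|_{\rm op}=1$. Let $1=a_1\ge a_2\ge\dots$ be the squared singular values, and let $t=2h_0+1$, so that $2^t\ge40d$. For independent standard Gaussians $g_i$,

$$\|q^\top M\|^2=\frac{\sum_ig_i^2a_i^{t+1}}{\sum_ig_i^2a_i^t}.$$

Since $a^t(a-\frac12)\ge-2^{-t-1}$ on $[0,1]$, this ratio is at least $\frac12$ whenever $g_1^2\ge2^{-t}\sum_{i>1}g_i^2$. That inequality holds if $g_1^2\ge\frac14$ and $\sum_ig_i^2\le10d$. These two events occur together with probability at least $0.6-0.1=\frac12$. ∎

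## C Auxiliary Lemmas

### C.1 Lemma for the Analysis of Deflated Momentum

> **Lemma C.1.** Let $\rho=\lambda\sqrt d$. Suppose $U$ is determined before query $k$ and $\|U\|_{\rm op}\le\lambda$. Then
> $$\begin{aligned}\mathbb E\langle\nabla f(X_k),U\rangle\le{}&\mathbb E\Big[f(X_k)-f(X_{k+1})+\frac{\|C_{k-1}-U\|_F^2-\|C_k-U\|_F^2}{2\eta}\Big]\\&+\Big(\frac L2-\frac p{16\eta}\Big)\mathbb E\|M_k\|_{\rm op}^2+\frac{p\lambda^2}\eta+2\eta^{\alpha-1}\rho^{2-\alpha}\sigma^\alpha .\end{aligned}$$

*Proof.* Write $M=M_k$, $C=C_{k-1}$ and $E=G_k-\nabla f(X_k)$. The matrices $U$, $C$ and $M$ all lie in the Frobenius ball of radius $\rho$. The projection inequality gives

$$2\eta\langle G_k,U-M\rangle\le\|C-U\|_F^2-\|M-U\|_F^2-\|M-C\|_F^2 .$$

Therefore

$$\langle\nabla f(X_k),U-M\rangle\le\frac{\|C-U\|_F^2-\|M-U\|_F^2}{2\eta}+\langle E,C-U\rangle+\Big[\langle E,M-C\rangle-\frac{\|M-C\|_F^2}{2\eta}\Big].$$

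The middle term has mean zero. The bracket is at most

$$\min\{\tfrac\eta2\|E\|_F^2,\ 2\rho\|E\|_F\}\le2\eta^{\alpha-1}\rho^{2-\alpha}\|E\|_F^\alpha .$$

Smoothness gives $\langle\nabla f(X_k),M\rangle\le f(X_k)-f(X_{k+1})+\frac L2\|M\|_{\rm op}^2$. Proposition 2.2 gives

$$\mathbb E\|C_k-U\|_F^2\le\mathbb E\big[\|M-U\|_F^2-\tfrac p8\|M\|_{\rm op}^2\big]+2p\lambda^2 .$$

Combining these bounds proves the claim. ∎

### C.2 Lemmas for the Nested Chain

In the rest of Appendix C, fix integers $m\ge0$, $N\ge12$ and $T\ge1$ with $N^{2m}\le d$. The letters $c,C$ denote positive constants that depend only on $m$, $\alpha$ and, where relevant, the order of a derivative. In particular, they do not depend on $N$, $T$ or $d$.

Fix three smooth nondecreasing functions on $\mathbb R$:

- $s$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We put $s_1(t)=s(|t|-1)$ and $s_2(t)=s(|t|-2)$.
- $\psi$ is odd, equals $t$ on $[-3,3]$, and is constant on $[4,\infty)$.
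- $r$ is odd, vanishes on $[-\frac12,\frac12]$, has $r'\ge1$ on $[1,3]$, and is constant on $[4,\infty)$.

**Units.** A *unit* of level $0$ is a single *link*. A unit of level $b+1$ consists of $N$ consecutive units of level $b$, followed by one more link. The last link of a unit $\mathcal U$ is its *exit*, and the other links form its *interior* $\mathcal U^\circ$. A unit of level $b$ has between $N^b$ and $2N^b$ links.

The chain consists of $T$ units of level $m$, with links numbered $1,\dots,S$. Each link $j$ is the exit of exactly one unit, whose level we call $\operatorname{lev}(j)$. For $\operatorname{lev}(j)\le b\le m$, let $\mathcal U_b(j)$ be the unit of level $b$ containing $j$. Thus $j\in\mathcal U_b^\circ(j)$ exactly when $b>\operatorname{lev}(j)$.

**The function of a unit.** We define $g_b$ on arrays $x=(x_{i,a})$, where $i$ ranges over the links of a unit of level $b$ and $0\le a\le b$. Let $e(x)$ be the entry with $i$ the exit and $a=b$. Start with $g_0(x)=\psi(x/N)$.

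Given $g_b$ and arrays $x^1,\dots,x^M$, put $t_q=e(x^q)/N$ and $\nu_b=1+2\|s'\|_\infty\|g_b\|_\infty$. Consider

$$\sum_{q=1}^Mw_q\,\big(1-s_1(t_q)\big)\,g_b(x^q)+\nu_b\sum_{q=1}^Mr(t_q).\tag{1}$$

Let $H_b$ be the function (1) with $M=N$ and $w_q=\prod_{q'<q}s_2(t_{q'})$.

Now let $x$ be an array for a unit of level $b+1$. Let $x'=(x^1,\dots,x^N)$ consist of its interior entries with $a\le b$. For each interior link, define the mismatch

$$h_i=x_{i,b+1}-x_{i,b}/N .$$

List the numbers $h_i$, $t_N$ and $e(x)$ as $v_1,\dots,v_l$. With $\beta=\log(2l)$, let

$$A=\beta^{-1}\log\sum_i2\cosh(\beta v_i),\qquad\text{so that}\qquad\|v\|_\infty\le A\le\|v\|_\infty+1 .$$

With $\theta_b=\frac{m-b}{m-b+1}\ge\frac12$ and $c_b=(12\|s'\|_\infty)^{-b}$, define

$$g_{b+1}(x)=\frac1NH_b(x')+\theta_b\sum_i\partial_{i,b}H_b(x')\,\psi(h_i)+c_{b+1}\,s_2(A)\,\psi\Big(\frac{e(x)}N\Big).\tag{2}$$

The second term transfers the gradient from level $b$ to level $b+1$. The third activates the exit when the interior is finished or a mismatch is large.

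Finally, let $F$ be the function (1) with $b=m$, $M=T$, $w_1=1$ and $w_q=s_2(t_{q-1})$. It is a function of $z=(z_{i,a})$, where $1\le i\le S$ and $0\le a\le m$.

> **Lemma C.2.** We have $|F|\le CT$, $\|\nabla F\|_1\le CT$ and $\|\nabla F\|_\infty\le C$, and $\nabla F$ is $C$-Lipschitz in the Euclidean norm. If $|z_{S,m}|\le3N$, then some link $i$ satisfies $|z_{i,m}|\le3N$ and $|\partial_{i,m}F(z)|\ge c_m/N$.

*Proof.* Measure derivatives as multilinear forms on $\ell_\infty$. Call a link $i$ *active at level $b$* for a function $\Phi$ if $|x_{i,b}|\le3N$ and $|\partial_{i,b}\Phi|\ge c_b/N$. We prove the following by induction on $b$.

- (G1) $g_b$ and its derivatives of each order are bounded by $C$.
- (G2) $g_b$ is nondecreasing in $e(x)$.
- (G3) If $|e(x)|\le N$, some link is active at level $b$ for $g_b$.

These hold for $g_0$. Assume that they hold for $g_b$.

*Step 1: if $|t_M|\le3$, either version of (1) has an active link at level $b$.* In $H_b$, the $q$th term of the first sum vanishes to infinite order outside the set

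$$\{|t_q|<2,\ \ |t_{q'}|>2\text{ for all }q'<q\}.$$

These sets are disjoint. So in either version, at most two terms of the first sum contribute to the derivative in $e(x^q)$. By (G2), that sum has derivative at least $-2\|s'\|_\infty\|g_b\|_\infty/N$. If some $q$ has $1\le|t_q|\le3$, the full derivative in $e(x^q)$ is therefore at least $1/N$, and this exit is active.

Otherwise all the weights are locally constant. The first $q$ with $|t_q|<1$ exists and has weight $1$, so (G3) supplies an active link in $x^q$. The second sum affects only the exit coordinate of $x^q$, where both contributions are nonnegative. Hence this link remains active.

*Step 2: (G1).* Each weight $w_q(1-s_1(t_q))$ in $H_b$ has at most $N^k$ partial derivatives of order $k$, each bounded by $CN^{-k}$. With the disjointness above, this shows that $|H_b|\le CN$ and that every derivative of $H_b$ of positive order is bounded by $C$. This handles the first two terms of (2).

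The $k$th derivative of the soft maximum $A$ is bounded by $C\beta^{k-1}$, and $\beta\le C\log N$. Derivatives of $s_2(A)$ vanish unless $|e(x)|\le3$. On that set, $\psi(e(x)/N)$ and its derivatives are at most $3/N$, which absorbs the logarithms. This handles the third term.

*Step 3: (G2) and (G3).* Only the third term of (2) depends on $e=e(x)$. Both $\partial_eA$ and $\psi(e/N)$ have the sign of $e$, which gives (G2).

Let $|e|\le N$. If $A\ge3$, then $\partial_eg_{b+1}=c_{b+1}/N$, so the exit is active. If $A<3$, then $|t_N|$, $|e|$ and all $|h_i|$ are below $3$. Take a link $i$ that is active for $H_b$ by Step 1. Then $|x_{i,b+1}|\le6$, and

$$|\partial_{i,b+1}g_{b+1}|\ge\frac{c_b}{2N}-\frac{3c_{b+1}\|s'\|_\infty}{N}=\frac{c_b}{4N}\ge\frac{c_{b+1}}N .$$

This completes the induction.

The function $F$ is a sum of $T$ terms satisfying (G1), each depending on at most two consecutive units. This gives the stated bounds. The last claim is Step 1. ∎

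We say that $z$ is *locked at $j$* if $z_{i,a}=0$ for all $i\ge j$, and

$$|z_{i,b}-z_{i,b-1}/N|\le N^{-b-1}\qquad\text{for all }b>\operatorname{lev}(j)\text{ and }i\in\mathcal U_b^\circ(j).$$

> **Lemma C.3.** Let $z$ be locked at $j$, and put $D_{i,a}=N^{m-a}\partial_{i,a}F(z)$. Then:
>
> (a) $D_{i,a}=0$ for $i>j$.
>
> (b) $|D_{j,a}|\le C$ for all $a$.
>
> (c) For each $b>\operatorname{lev}(j)$, there is a vector $u$ with $\|u\|_1\le C$ and
> $$\sum_{i\in\mathcal U_b^\circ(j)}\ \sum_{a\ge b-1}|D_{i,a}-u_i|\le CN^{-b}.$$

*Proof.* Write $\mathcal U_\ell=\mathcal U_\ell(j)$. For $\Phi\in\{g_\ell,H_\ell\}$, evaluated at the relevant entries of $z$, define

$$D_{i,a}[\Phi]=\begin{cases}N^{\ell-a}\,\partial_{i,a}\Phi,&a<\ell,\\ \partial_{i,\ell}\Phi/(m-\ell+1),&\ell\le a\le m.\end{cases}$$

We prove two claims about $g_\ell$ on $\mathcal U_\ell$, by induction on $\ell=\operatorname{lev}(j),\dots,m$. First, near $z$ it does not depend on the links after $j$. Second, $D[g_\ell]$ satisfies (b), and satisfies (c) for $b\le\ell$.

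For $\ell=\operatorname{lev}(j)$, the link $j$ is the exit, and $g_\ell$ depends on it only through $z_{j,\ell}$. Both claims follow from (G1).

Now pass from $\ell$ to $\ell+1$, and let $\mathcal U_\ell$ be the $q$th subunit of $\mathcal U_{\ell+1}$. We have $t_{q'}=0$ for all $q'\ge q$. Hence, near $z$,

$$H_\ell=w_q\,g_\ell(x^q)+(\text{a function of }x^1,\dots,x^{q-1}),\tag{3}$$

where $w_q\in[0,1]$ depends only on the earlier subunits. So $H_\ell$ is locally independent of the links after $j$, and $D[H_\ell]=w_qD[g_\ell]$ on $\mathcal U_\ell$. Thus $D[H_\ell]$ inherits (b), and (c) for $b\le\ell$. It also satisfies (c) for $b=\ell+1$ with zero error, because its entries do not depend on $a\ge\ell$ and $\|\nabla H_\ell\|_1\le C$.

Next, $t_N=e=0$ and $\|h\|_\infty\le N^{-\ell-2}$, so $A<2$. Near $z$, formula (2) therefore reads

$$g_{\ell+1}=\frac1NH_\ell+\theta_\ell\sum_ih_i\,\partial_{i,\ell}H_\ell .$$

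This is again locally independent of the links after $j$. On interior links, differentiation gives

$$\partial_{i,a}g_{\ell+1}=\begin{cases}\frac1N\partial_{i,a}H_\ell+\epsilon_{i,a},&a<\ell,\\[2pt] \frac{1-\theta_\ell}N\partial_{i,\ell}H_\ell+\epsilon_{i,\ell},&a=\ell,\\[2pt] \theta_\ell\,\partial_{i,\ell}H_\ell,&a=\ell+1,\end{cases}$$

where $\epsilon_{i,a}=\theta_\ell\sum_{i'}h_{i'}\,\partial_{i,a}\partial_{i',\ell}H_\ell$. The $\ell_\infty$ bound on the Hessian of $H_\ell$ gives $\|\epsilon\|_1\le CN^{-\ell-2}$.

Since $1-\theta_\ell=\theta_\ell/(m-\ell)=1/(m-\ell+1)$, we obtain

$$D_{i,a}[g_{\ell+1}]=D_{i,a}[H_\ell]+N^{\ell+1-a}\epsilon_{i,a}\mathbf 1\{a\le\ell\}.$$

For each $a$, the added terms sum in absolute value to at most $CN^{-a-1}$. This is at most $CN^{-b}$ when $a\ge b-1$, so (b) and (c) are preserved.

Finally, $F$ also has the local form (3) with $\ell=m$, which proves the lemma. ∎

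### C.3 Lemmas for the Matrix Instance

Define

$$k_0=\lfloor d/N^{2m}\rfloor,\qquad k_a=k_0N^{2a},\qquad R_b=k_0N^{b-4}.$$

Then $d/2\le k_m\le d$. Let $\bar n=S\sum_ak_a\le2dS$. Divide the columns of $Y\in\mathbb R^{d\times\bar n}$ into groups indexed by $(i,a)$, where group $(i,a)$ has $k_a$ columns. Let $Y_i$ consist of all columns of link $i$, and let $Y_{i,a}$ be the top $k_a\times k_a$ block of group $(i,a)$. Define

$$f_0(Y)=F(z),\qquad z_{i,a}=\mu(Y_{i,a}).$$

Block $(i,a)$ of $\nabla f_0(Y)$ is $\partial_{i,a}F(z)\,\nabla\mu(Y_{i,a})$, and all other entries vanish.

For a unit $\mathcal U$ of level $b\ge1$, define the subspace

$$\mathcal T(\mathcal U)=\big\{Y:\ \text{each }i\in\mathcal U^\circ\text{ has a scalar }y_i\text{ with }Y_{i,a}=y_iN^{-a}I\text{ for all }a\ge b-1\big\}.$$

The next lemma shows that matrices close to this subspace in rank have gradients close to it in norm.

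> **Lemma C.4.** Suppose $Y_i=0$ for all $i\ge j$. Suppose also that, for each $b>\operatorname{lev}(j)$, on the columns of $\mathcal U_b(j)$ the matrix $Y$ is the sum of
>
> - an element of $\mathcal T(\mathcal U_b(j))$,
> - a matrix of rank at most $R_b$, and
> - a matrix of Frobenius norm at most $N^{-m-2}$.
>
> Then $Z=\nabla f_0(Y)$ satisfies $Z_i=0$ for $i>j$ and $\|Z_j\|_F\le C/\sqrt d$. Moreover, for each $b>\operatorname{lev}(j)$,
> $$\operatorname{dist}_F\big(Z,\mathcal T(\mathcal U_b(j))\big)\le CN^{-b/2}/\sqrt d .$$

*Proof.* Let $i\in\mathcal U_b^\circ(j)$ and $a\ge b-1$. Then $R_b/k_a\le N^{-b-2}\le\frac1{16}$, so Lemma A.1 gives

$$|z_{i,a}-y_iN^{-a}|\le6N^{-b-2},\qquad\|\nabla\mu(Y_{i,a})-I/k_a\|_F\le7N^{-b/2}/\sqrt{k_a}.$$

Since $N\ge12$, the first bound shows that $z$ is locked at $j$. So Lemma C.3 applies.

We have $Z_{i,a}=N^{a-m}D_{i,a}\nabla\mu(Y_{i,a})$ and $N^{a-m}/\sqrt{k_a}=1/\sqrt{k_m}$. The first two claims now follow from (a) and (b).

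For the last claim, the blocks $N^{a-m}u_iI/k_a=(u_iN^{-m}/k_0)\,N^{-a}I$ have the form required by $\mathcal T(\mathcal U_b(j))$. They satisfy

$$\|Z_{i,a}-N^{a-m}u_iI/k_a\|_F\le\frac{\sqrt2\,|D_{i,a}-u_i|+7N^{-b/2}|u_i|}{\sqrt{k_m}} .$$

Sum over $i$ and $a$, and use (c). ∎

We now hide the columns. Let $V\in\mathbb R^{n\times\bar n}$ have orthonormal columns, grouped by link as $V_1,\dots,V_S$. Put $\Gamma=1+\sup\|\nabla f_0\|_F\le CT$ and $Q=C_0dN^2T$, where $C_0$ is a sufficiently large constant. Define

$$f_V(X)=\chi(X)f_0(XV)+\Gamma\int_0^{\|X\|_F}s_1(t/Q)\,dt,\qquad\chi(X)=1-s_2(\|X\|_F/Q).$$

> **Lemma C.5.** The function $f_V$ satisfies Assumption 3.1 with parameters $L_0=C$ and $\Delta_0=CT$. There is a constant $c_\star>0$ such that $\|\nabla f_V(X)\|_*\ge c_\star/N$ whenever $\|X\|_F\ge2Q$ or $\|XV_S\|_F\le1$.

*Proof.* Let $|Y|^2=\sum_{i,a}\|Y_{i,a}\|_F^2/k_a$. For fixed $a$, the blocks lie in the same $k_a$ rows and in disjoint columns. Hence $|Y|^2\le(m+1)\|Y\|_{\rm op}^2$. The chain rule, with Lemmas A.1 and C.2, gives

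$$|\langle\nabla f_0(Y)-\nabla f_0(Y'),W\rangle|\le C\,|Y-Y'|\,|W|\le C\|Y-Y'\|_{\rm op}\|W\|_{\rm op}.$$

The cutoff and the radial term add at most $(CT/Q)\|X-X'\|_F$ to the Frobenius norm of a gradient difference. Converting to the nuclear and operator norms costs a factor $d$, which $Q$ absorbs. The bound on $\Delta_0$ follows from $|f_0|\le CT$.

If $\|X\|_F\ge2Q$, the radial derivative of $f_V$ is at least $1-CT/Q\ge\frac12$.

Otherwise $\nabla f_V(X)=\nabla f_0(Y)V^\top+\gamma X$, where $Y=XV$ and $0\le\gamma\le\Gamma/Q$. If $\|Y_S\|_F\le1$, then $|z_{S,m}|\le\sqrt2$, and Lemma C.2 supplies a link $i$. Let $W$ equal $\frac{k_m}2\nabla\mu(Y_{i,m})$ on block $(i,m)$ and zero elsewhere. By Lemma A.1,

$$\|W\|_{\rm op}\le1,\qquad|\langle\nabla f_0(Y),W\rangle|\ge\frac{c_m}{2N},\qquad|\langle Y,W\rangle|\le2dN .$$

Testing $\nabla f_V(X)$ against $WV^\top$ gives $\|\nabla f_V(X)\|_*\ge c_m/(4N)$, provided $C_0$ is large enough. ∎

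### C.4 The Oracle and the Progress Bound

**The oracle.** Fix a noise level $\bar\sigma>0$ and a tolerance $\zeta>0$ with $2\sqrt S\,\zeta\le N^{-m-2}$. We can write

$$\nabla f_V(X)=\chi(X)\nabla f_0(XV)V^\top+\gamma\big(X,f_0(XV)\big)X,$$

where the scalar function $\gamma$ does not depend on $V$. If $\|X\|_F\ge3Q$, the oracle returns the exact gradient $\Gamma X/\|X\|_F$.

Otherwise, let $\bar Y$ be $XV$ with every link of Frobenius norm at most $\zeta$ set to zero, and put $Z=\nabla f_0(\bar Y)$. Then

$$\nabla f_V(X)=\chi(X)ZV^\top+\gamma\big(X,f_0(\bar Y)\big)X+E_*,\qquad\|E_*\|_F\le C\sqrt S\,\zeta .$$

If $Z\ne0$, let $j'$ be its last nonzero link and $l=\operatorname{lev}(j')$. Define nested subspaces

$$\mathcal A_b=\bigcap_{b'>b}\mathcal T(\mathcal U_{b'}(j'))\quad(l\le b\le m),\qquad\mathcal A_{l-1}=\{Y\in\mathcal A_l:Y_{j'}=0\}.$$

Here $\mathcal A_m$ is the whole space. Let $P_b$ be the orthogonal projection onto $\mathcal A_b$. Define the *packets* $E_b=(P_b-P_{b-1})Z$ for $l\le b\le m$.

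Each $\mathcal A_b$ is a product of subspaces, one for each link, so the projections act link by link. For $b>l$, the spaces $\mathcal A_b$ and $\mathcal A_{b-1}$ differ only on $\mathcal U_b^\circ(j')$. On those links, $\mathcal A_{b-1}$ agrees with $\mathcal T(\mathcal U_b(j'))$. Therefore

$$\|E_l\|_F\le\|Z_{j'}\|_F,\qquad\|E_b\|_F\le\operatorname{dist}_F\big(Z,\mathcal T(\mathcal U_b(j'))\big)\quad(b>l).\tag{4}$$

Apply Lemma A.2 with $\sigma'=\bar\sigma/(2m+4)$ to $E_*$ and to the packets, using independent seeds $u_*,u_0,\dots,u_m$. Put $\widehat Z=P_{l-1}Z+\sum_b\widehat E_b$, or $\widehat Z=0$ if $Z=0$. The oracle returns

$$\chi(X)\widehat ZV^\top+\gamma\big(X,f_0(\bar Y)\big)X+\widehat E_* .$$

This is unbiased. By Minkowski's inequality, it satisfies Assumption 3.2 with noise level $\bar\sigma$.

> **Lemma C.6.** Suppose
> $$K(\sqrt d\,\bar\sigma)^{-\alpha'}+mN^{2m+4}R/d\le cS\tag{5}$$
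> for a sufficiently small constant $c$. Let $\zeta$ be sufficiently small, let $n$ be sufficiently large, and draw $V$ uniformly. Then every method with budget $(K,R)$ has $\|\nabla f_V(\widehat X)\|_*\ge c_\star/N$ with probability at least $\frac12$.

*Proof.* **Step 1: a simulated run.** We run the method against a simulator that keeps a counter $\pi$, initially $0$, and uses only $V_1,\dots,V_\pi$. Write $j=\pi+1$, and stop if $\pi=S$. A unit is *opened* when $\pi$ first reaches or passes its first link. The simulator follows two rules.

*Rank rule.* After a rank-one matrix is created, consider the levels $b>\operatorname{lev}(j)$ for which $\mathcal U_b(j)$ has been opened and more than $R_b$ matrices have been created since then. If there are any, move $\pi$ to the exit of the largest such unit.

*Query rule.* A query with $\|X\|_F\ge3Q$ receives the true reply. For any other query, run the oracle with the links of $XV$ after $\pi$ set to zero, and omit $\widehat E_*$. Call the packet $E_b$ *critical* if

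- (I) $j'=j$ and $b=\operatorname{lev}(j)$, or
- (II) $b>\operatorname{lev}(j)$ and $j'\in\mathcal U_b(j)$.

If critical packets are sent, move $\pi$ to the exit of $\mathcal U_b(j)$ for the largest such $b$. Before replying, delete from $\widehat Z$ all links after the new value of $\pi$.

The rank rule passes completely over any unit that it opens. So, between moves, each unit $\mathcal U_b(j)$ with $b>\operatorname{lev}(j)$ is in one of two conditions. Either it is unopened, or it was opened by a query and at most $R_b$ matrices have been created since.

**Step 2: future columns cannot be guessed.** Let $\mathcal W\subset\mathbb R^n$ be the span of the rows of the created matrices. Put $\Pi=I-V_{\le\pi}V_{\le\pi}^\top$ and $\zeta'=\zeta/(6Q)$. Call the state between two moves *good* if

$$\|V_{>\pi}^\top v\|\le\zeta'\|\Pi v\|\qquad\text{for all }v\in\mathcal W .$$

The simulated history, including $\pi$, depends only on the seeds and on $V_{\le\pi}$. Given these, $V_{>\pi}$ is a uniform orthonormal frame in the range of $\Pi$. If $O$ is an orthonormal basis of $\Pi\mathcal W$, then $\mathbb E\|V_{>\pi}^\top O\|_F^2\le R\bar n/(n-\bar n)$. By Markov's inequality, all states are good with probability at least $\frac78$ when

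$$n\ge\bar n+8(K+R+1)R\,\bar n/\zeta'^2.\tag{6}$$

Suppose instead that the created matrices only use rows from the span of earlier replies. Then, by induction, all rows lie in the range of $V_{\le\pi}$. In this case all states are good for every $n\ge\bar n$.

**Step 3: the invariant.** Assume that all states are good. We prove by induction that the following hold at each query with $\|X\|_F<3Q$.

- (Q1) $\|XV_{>\pi}\|_F\le\zeta$, so the simulator and the oracle compute the same $\bar Y$.
- (Q2) $\bar Y$ satisfies the hypotheses of Lemma C.4 at $j$.
- (Q3) $\widehat Z$ vanishes after link $j$, and the simulator deletes nothing.
- (Q4) For each $b>\operatorname{lev}(j)$, either $\widehat Z\in\mathcal T(\mathcal U_b(j))$, or the counter reaches or passes the exit of $\mathcal U_b(j)$.

Each earlier reply is a multiple of its query plus, possibly, a multiple of $\widehat ZV^\top$. Hence

$$X=Y^{\rm g}V^\top+X^{\rm r},$$

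where $Y^{\rm g}$ is a combination of the earlier matrices $\widehat Z$, and $X^{\rm r}$ is a combination of the created matrices.

*Proof of (Q1).* The matrix $Y^{\rm g}$ vanishes after link $\pi$. So $XV_{>\pi}=X^{\rm r}V_{>\pi}$ and $X\Pi=X^{\rm r}\Pi$. Applying goodness to each row gives $\|XV_{>\pi}\|_F\le\zeta'\|X\|_F\le\zeta$.

*Proof of (Q2).* Let $\mathcal U=\mathcal U_b(j)$ with $b>\operatorname{lev}(j)$. If $\mathcal U$ is unopened, then $\bar Y$ vanishes on it, and there is nothing to prove. So assume it is opened.

Every earlier $\widehat Z$ lies in $\mathcal T(\mathcal U)$. This follows from (Q3) if the value of $j$ at that time preceded $\mathcal U$, and from (Q4) otherwise. Hence $Y^{\rm g}\in\mathcal T(\mathcal U)$.

Write $X^{\rm r}=X^{\rm old}+X^{\rm new}$, according to whether the matrices were created before or after $\mathcal U$ was opened. Then $\operatorname{rank}X^{\rm new}\le R_b$. Let $(\pi_0,\mathcal W_0)$ be the state just before the opening query, and let $P=I-VV^\top$. For $v\in\mathcal W_0$, goodness gives

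$$\|V_{>\pi_0}^\top v\|\le\zeta'\big(\|V_{>\pi_0}^\top v\|+\|Pv\|\big).$$

All links of $\mathcal U$ come after $\pi_0$, so $\|V_{\mathcal U}^\top v\|\le2\zeta'\|Pv\|$. Thus there is a matrix $\Theta$ with $\|\Theta\|_{\rm op}\le2\zeta'$ and $v^\top V_{\mathcal U}=v^\top P\Theta$ for all $v\in\mathcal W_0$. Since $X^{\rm old}P=(X-X^{\rm new})P$, we obtain

$$XV_{\mathcal U}=Y^{\rm g}_{\mathcal U}+X^{\rm new}(V_{\mathcal U}-P\Theta)+XP\Theta .$$

The second term has rank at most $R_b$, and the third has Frobenius norm at most $\zeta$. Passing from $XV$ to $\bar Y$ adds an error of norm at most $\sqrt S\,\zeta$. This proves (Q2).

*Proof of (Q3).* There is nothing to prove in (Q3) or (Q4) if $Z=0$. Otherwise Lemma C.4 gives $j'\le j$, and $\widehat Z$ vanishes after $j'$. A deletion could therefore occur only if $j'=j$. In that case every packet is critical. If one is sent, the counter reaches $j$. If none is sent, then $\widehat Z=P_{l-1}Z$ vanishes on link $j$.

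*Proof of (Q4).* If $j'\notin\mathcal U_b(j)$, then $\widehat Z$ vanishes on this unit. Otherwise $j'\in\mathcal U_b^\circ(j)$, and all packets $E_{b'}$ with $b'\ge b$ are critical. If one of them is sent, the counter reaches or passes the exit. If none is sent, then $\widehat Z\in\mathcal A_{b-1}\subset\mathcal T(\mathcal U_b(j))$.

**Step 4: the counter moves slowly.** A use of the rank rule at level $b$ advances $\pi$ by at most $2N^b$. It is preceded by more than $R_b$ creations since the unit was opened. For fixed $b$, these time intervals are disjoint. The rank rule therefore advances $\pi$ by a total of at most

$$\sum_{b=1}^m\frac{2N^bR}{R_b}=\frac{2mN^4R}{k_0}\le\frac{4mN^{2m+4}R}{d}.$$

For the query rule, put $\bar p=C(\sqrt d\,\bar\sigma)^{-\alpha'}$, and let $u_{t,b}$ be the seed $u_b$ at query $t$. We use (Q2), Lemma C.4, (4) and $\alpha'\ge2$. A packet of type (I) is sent only if $u_{t,b}\le\bar p$, and it advances $\pi$ by one. A packet of type (II) is sent only if $u_{t,b}\le\bar pN^{-b}$, and it advances $\pi$ by at most $2N^b$. When all states are good, the query rule thus advances $\pi$ by a total of at most

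$$\Xi=\sum_{t=1}^K\sum_{b=0}^m\Big(\mathbf 1\{u_{t,b}\le\bar p\}+2N^b\,\mathbf 1\{u_{t,b}\le\bar pN^{-b}\}\Big).$$

We have $\mathbb E\,\Xi\le3(m+1)K\bar p$. By (5) and Markov's inequality, the two bounds sum to less than $S$ with probability at least $\frac78$.

**Step 5: conclusion.** Choose $\zeta$ so that, in addition, $K(C\sqrt S\,\zeta/\sigma')^{\alpha'}\le\frac18$. Then with probability at least $\frac78$, no seed $u_{t,*}$ is small enough to send $E_*$.

With probability at least $\frac58$, this event and the events of Steps 2 and 4 all occur. In that case, (Q1) and (Q3) show that the true run equals the simulated run, which ends with $\pi<S$. The proof of (Q1) also applies to the output. Hence either $\|\widehat X\|_F\ge3Q$ or $\|\widehat XV_S\|_F\le1$, and Lemma C.5 completes the proof. ∎

## D Missing Proofs of Section 3

### D.1 Proof of Theorem 3.3

Since $\tau\ge d$, we have $p\le1$ and $J\ge16\kappa$. Split the iterations into windows of length $J$. For a window starting at $k'$, take $U=\lambda\,\mathrm{polar}(\nabla f(X_{k'}))$. For every $k$ in the window, smoothness gives

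$$\langle\nabla f(X_k),U\rangle\ge\lambda\|\nabla f(X_k)\|_*-2\lambda L\sum_{i=k'}^{k'+J-1}\|M_i\|_{\rm op}.$$

Sum Lemma C.1 over all iterations. The distance terms telescope to at most $2\rho^2/\eta$ in each window. Dividing by $\lambda K$ yields

$$\begin{aligned}\mathbb E\|\nabla f(\widehat X)\|_*\le{}&\frac\Delta{\lambda K}+\frac{2\rho^2}{\eta\lambda J}+\frac{p\lambda}\eta+\frac{2\eta^{\alpha-1}\rho^{2-\alpha}\sigma^\alpha}\lambda\\&+\max_{0\le x\le\rho}\Big\{2LJx+\Big(\frac L2-\frac p{16\eta}\Big)\frac{x^2}\lambda\Big\}.\end{aligned}$$

The first four terms are at most $\varepsilon$, $2\varepsilon$, $\varepsilon/\kappa^2$ and $2\varepsilon(\tau/J)^{\alpha-1}$, respectively. Their sum is at most $6\varepsilon$.

Since $p/\eta=LJ/\kappa$ and $J\ge16\kappa$, we have $\frac L2-\frac p{16\eta}\le-\frac{LJ}{32\kappa}$. The maximum is therefore at most $32LJ\kappa\lambda=32\varepsilon$.

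If $\kappa=\sqrt d$ and $p=0$, then $\rho=\varepsilon/(LJ)$. The maximum is then $2\varepsilon+\varepsilon\sqrt d/(2J)\le3\varepsilon$.

Finally, the expected number of sketches is $pK\le2d\Lambda/\kappa$. ∎

### D.2 Proof of Corollary 3.4

Apply Theorem 3.3 with accuracy parameter $\varepsilon/76$ and with $\kappa'=\min\{\sqrt d,\ 4\cdot76^2\kappa(R)\}$. The error is at most $\varepsilon/2$, and the number of queries is at most $C_\alpha\kappa(R)K_\star$.

If $\kappa'=\sqrt d$, take $p=0$. Otherwise $\kappa(R)\ge R_\star/R$, so the expected number of sketches is at most $R/2$. Draw the coins of Step 4 in advance, conditioned on at most $R$ sketches. This event has probability at least $\frac12$, so the conditioning at most doubles the expected error. ∎

### D.3 Proof of Theorem 3.5

Fix $m$ and $N$ as in Appendix C.2, and let $a=4N\varepsilon/c_\star$. Define

$$f(X)=\frac{a^2L_0}{L}\,f_V\Big(\frac{L}{aL_0}X\Big),\qquad\bar\sigma=\frac\sigma a,\qquad T=\Big\lfloor\frac{c\Lambda}{N^2}\Big\rfloor,$$

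and rescale the oracle in the same way. Rescaling does not change budgets. For a small enough $c$, Lemma C.5 shows that $f$ satisfies Assumption 3.1, and its oracle satisfies Assumption 3.2.

If $\Lambda\ge CN^2$, then $T\ge1$ and $S\ge c\Lambda N^{m-2}$. Condition (5) then follows from

$$\frac{KN^{\alpha'}}{\tau}+\frac{mN^{2m+4}R}{d}\le c'\Lambda N^{m-2},\tag{7}$$

where $c'>0$ depends only on $m$ and $\alpha$. Under (7), Lemma C.6 gives $\|\nabla f(\widehat X)\|_*\ge4\varepsilon$ with probability at least $\frac12$. Hence some fixed $V$ has $\mathbb E\|\nabla f(\widehat X)\|_*\ge2\varepsilon$.

It remains to choose the parameters. Let

$$m=\lceil(9+\alpha')/\delta\rceil,\qquad N=\lfloor\kappa^{1/(m+7)}\rfloor .$$

*Case 1: $N\ge\max\{12,\,2m/c'\}$.* Then $N^{2m}\le\kappa^2\le d$ and $N^2\le\kappa^\delta$, so the construction applies. Since $\kappa>1$, we have $R\le d\Lambda/\kappa$. The second term of (7) is thus at most $m\Lambda N^{m-3}\le\frac{c'}2\Lambda N^{m-2}$. So (7) holds whenever

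$$K\le\tfrac{c'}2N^{m-2-\alpha'}K_\star .$$

Since $(m-2-\alpha')/(m+7)\ge1-\delta$, this covers all $K\le c\kappa^{1-\delta}K_\star$.

*Case 2: otherwise.* Then $\kappa$ is bounded by a constant depending only on $\alpha$ and $\delta$. Use the construction with $m=0$ and $N=12$ instead. The second term of (7) vanishes, so (7) holds for all $K\le cK_\star$. Decreasing $c$ gives the claim.

Finally, we check the width. We may assume that the method creates at most $d(K+1)$ matrices, because it could build each query and its output from scratch. The quantities $K$, $\bar n$, $Q$ and $1/\zeta$ can all be bounded by polynomials in $d$, $\Lambda$ and $\sigma/\varepsilon$. So (6) is a polynomial requirement on $n$. For methods that only use rows from earlier stochastic gradients, Step 2 of Lemma C.6 requires just $n\ge\bar n$, and $\bar n\le4dTN^m\le Cd\kappa\Lambda$. ∎

### D.4 Proof of Corollary 3.6

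Take $c,C$ from Theorem 3.5 with $\delta=\frac12$, and let $\kappa_0=\max\{1,(A/c)^2\}$. Suppose $d\ge\kappa_0^2$ and $\Lambda\ge C\sqrt{\kappa_0}$. The theorem rules out the budget $(AK_\star,\,R_\star/\kappa_0)$. The method uses total rank at most $\ell AK_\star/B$, so $\ell AK_\star/B>R_\star/\kappa_0$. Equivalently, $\ell>dB/(A\kappa_0\tau)$. ∎

## E Limitations

The upper and lower bounds differ by a factor $\kappa^\delta$, with a constant depending on $\delta$. The lower bound needs wide matrices, and the square case remains open. It is a worst-case statement, so objectives with rapidly decaying gradient spectra may allow larger savings.

We count rank rather than arithmetic. Entrywise methods such as Adam create high-rank updates cheaply, and the theorem does not show that they need extra samples. We also do not treat gradient-dependent noise. Algorithm 1 requires the problem parameters, and we have not evaluated it experimentally.
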